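# The single-cell model is the worst case for handoff dropping in Markovian cellular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guard channel algorithms are usually designed on an isolated cell with Poisson handoff arrivals. In this paper, we determine what this model guarantees in a network. We consider any finite network with one class of calls, Poisson new calls, exponential holding times and memoryless mobility. Each cell accepts handoffs whenever a channel is free, and accepts new calls with a probability that does not increase with its own occupancy. We first prove that the cell occupancies are negatively associated. We deduce that, in steady state, the dropping probability of every cell is at most the single-cell value at that cell's actual handoff rate. The bound is sharp. We then consider designs computed from the single-cell flow-balance equations in which each cell admits at least as many calls as it drops. For every such design, suitable limited fractional guard channel thresholds give the network the predicted carried traffic and at most the predicted dropping probability in every cell. Finally, we give an adaptive algorithm that finds these thresholds with probability 1, using a common clock and no messages. In a homogeneous network it needs no knowledge of the traffic parameters.

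*Keywords:* Call admission control; Limited fractional guard channel policy; Handoff traffic; Negative association; Erlang fixed point

## 1. Introduction

A base station serves new calls, which originate in its cell, and handoff calls, which enter from other cells. Losing a call in progress is worse than refusing a new one, so some channels are held back for handoffs. The *guard channel algorithm* of Hong and Rappaport [1] refuses new calls once $T$ channels are busy. The *limited fractional guard channel algorithm* (LFG) of Ramjee, Towsley and Nagarajan [2] also accepts them with probability $\pi$ when exactly $T$ channels are busy. With the right value of $T+\pi$, it minimizes the blocking probability of new calls subject to a bound $p_h$ on the dropping probability of handoff calls. Beigy and Meybodi [3] proposed that each base station learn $T+\pi$ by itself, without knowing the traffic and without consulting its neighbors.

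These works analyze one cell whose handoff calls form a Poisson process. In a network, the handoff calls of a cell are the calls carried by its neighbors. They have passed through the neighbors' admission rules, and they are correlated with the state of the cell that they enter. A guarantee for the isolated cell therefore does not by itself say anything about the network.

The accuracy of the Poisson assumption has long been debated. Chlebus and Ludwin [4] argued that blocking makes handoff traffic smoother than Poisson traffic. Rajaratnam and Takawira [5] built a two-moment model on this idea, and van Doorn and Ta [6] proved their conjectures on peakedness within that model. Sidi and Starobinski [7] studied very slow and very fast users. Approximations that isolate a cluster of cells are given in [7,8], and a large-capacity limit is obtained in [9]. The closest bounds that we know for finite networks are those of Boucherie and van Dijk [10]. They bound loss probabilities by modified product-form networks, which have an enlarged state space and extra redial rates. Whitt [11] proved an Erlang-type bound for circuit-switched networks, which have a product form to begin with.

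In this paper, we show that the unmodified single-cell formula is itself a bound. For the Markov model of Section 2, with arbitrary topology, capacities, loads and handoff rates, we prove the following.

1. If each cell's acceptance probability is nonincreasing in its occupancy, then the occupancies are negatively associated (Theorem 1).
2. Under the same condition, the steady-state dropping probability of a cell is at most its single-cell value at the actual handoff rate. An LFG cell whose dropping probability equals $p_h$ blocks no more new calls than any feasible policy of the single-cell model (Theorem 2 and Corollary 2).
3. Suppose that a flow-balance design admits at least as many calls as it drops in every cell. Then LFG thresholds can reproduce its carried traffic exactly, with no more dropping (Theorem 3).
4. The base stations can learn these thresholds without exchanging messages. Each needs one target number, which in a homogeneous network it can compute from its own observations (Theorem 4).

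The remaining sections are arranged as follows. Section 2 defines the two models, and Section 3 reviews negative dependence. Section 4 states the correlation inequality, and Section 5 derives the performance guarantees. Section 6 gives the adaptive algorithm, Section 7 solves two examples, and Section 8 concludes. The appendices prove the properties of Section 2 and Theorem 1.

## 2. Blocking performance of LFG in a network

### 2.1. The network

Let $V$ be a finite set of cells. Cell $i$ has $C_i\ge1$ channels, of which $c_i(t)$ are busy at time $t$. A *policy* for cell $i$ is a function $a_i:\{0,\dots,C_i\}\to[0,1]$ with $a_i(C_i)=0$.

**Assumption 1.** New calls arrive at the cells in independent Poisson processes of rates $\lambda_i>0$. A new call at cell $i$ is accepted with probability $a_i(c_i)$. Each call in cell $i$ independently completes at rate $\mu_i>0$ and attempts a handoff to cell $j$ at rate $\gamma_{ij}\ge0$, where $\gamma_{ii}=0$. The call is dropped if cell $j$ is full, and otherwise moves to $j$.

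**Assumption 2.** Each $a_i$ is nonincreasing.

Assumption 2 covers the guard channel and uniform fractional policies. It also covers the LFG policy with parameter $x=T+\pi\in[0,C_i]$, which is

$$a^x(n)=\min\{1,(x-n)^+\}.$$

The choice $x=C_i$ is called *complete sharing*.

The process $c(t)$ is a finite Markov chain that can reach the empty state from every state. Hence it has a unique steady state, and we write $c$ for a random vector with this law. Define

$$\nu_i=\mu_i+\sum_j\gamma_{ij},\qquad m_i=E[c_i],\qquad H_i=\sum_j\gamma_{ji}c_j,\qquad h_i=E[H_i].$$

Thus $m_i$ is the carried traffic and $h_i$ is the actual arrival rate of handoff calls. The blocking and dropping probabilities are

$$B_n^i=1-E[a_i(c_i)],\qquad B_h^i=\frac{E[H_i\mathbf 1\{c_i=C_i\}]}{h_i},$$

with $B_h^i=0$ when $h_i=0$. The *net admission rate* $s_i$ is the rate of admitted new calls minus the rate of dropped incoming handoffs. Conservation of calls gives

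$$s_i=\lambda_i(1-B_n^i)-h_iB_h^i=\nu_im_i-h_i,\qquad \sum_i s_i=\sum_i\mu_im_i. \tag{1}$$

### 2.2. The single-cell model

Fix a cell and omit its index. The model of [1–3] replaces $H$ by a constant $h$. Under policy $a$, its state probabilities are

$$\hat P_n=\hat P_0\prod_{k=0}^{n-1}\frac{\lambda a(k)+h}{(k+1)\nu},\qquad 0\le n\le C. \tag{2}$$

A hat always refers to this model. Its dropping probability is $\hat B_h(a,h)=\hat P_C$, its blocking probability is $\hat B_n(a,h)=1-\sum_n a(n)\hat P_n$, and its mean occupancy is $\hat m(a,h)$. As in (1),

$$\hat s(a,h)=\lambda(1-\hat B_n)-h\hat B_h=\nu\hat m(a,h)-h. \tag{3}$$

A *flow-balance design* consists of policies $a_i^*$ and a solution of the Erlang fixed-point equations

$$m_i^*=\hat m_i(a_i^*,h_i^*),\qquad h_i^*=\sum_j\gamma_{ji}m_j^*. \tag{4}$$

We write $s_i^*=\nu_im_i^*-h_i^*$ for its net admission rates.

The following elementary properties are proved in Appendix A.

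**Property 1.** *The functions $\hat m$ and $\hat B_h$ are nondecreasing in $h$ and in each $a(k)$, $k<C$. For $h>0$, $\hat B_h$ is strictly increasing in these variables. If $a$ is nonincreasing, then $\hat s(a,h)$ is nonincreasing in $h$, and so*

$$\nu[\hat m(a,h')-\hat m(a,h)]\le(h'-h)^+. \tag{5}$$

**Property 2.** *If $\nu_iu_i\le\sum_j\gamma_{ji}u_j^+$ for all $i$, then $u\le0$.*

**Property 3.** *Let all cells use LFG policies. There is a constant $\kappa\in(0,1]$, independent of the thresholds, such that raising one threshold $x_i$ by $\delta$ has the following effects. No $s_j$ with $j\ne i$ increases, $s_i$ increases by at most $\lambda_i\delta$, and $\sum_js_j$ increases by at least $\kappa\lambda_i\delta$.*

## 3. Negative dependence

A random vector $X$ is *negatively associated* [12] if

$$E[F(X)G(X)]\le E[F(X)]\,E[G(X)]$$

whenever $F$ and $G$ are nondecreasing and depend on disjoint sets of coordinates. Two methods have been used to prove this property for related particle systems.

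The first uses the zeros of generating functions. It is due to Borcea, Brändén and Liggett [13]. Liggett and Vandenberg-Rodes [14] extended it to independently moving particles with constant birth rates and linear death rates, which is our network with infinitely many channels. The method requires the generating function of each coordinate to have only real zeros. This already fails for an isolated cell with two channels, whose generating function is proportional to $1+\rho z+\rho^2z^2/2$.

The second uses disjoint paths. When $C_i=1$, dropping a call is the same as merging it with the call that it meets, so the calls are coalescing random walks. Negative dependence for such walks goes back to Arratia [15]. Van den Berg and Kesten [16] and Tribe and Zaboronski [17] obtain it from the van den Berg–Kesten–Reimer inequality, for systems derived from instantly coalescing colored particles. As noted in [17], negative correlation is unknown for more complicated coalescence mechanisms. We know of no such result for a hard capacity $C_i\ge2$, with or without guard channels.

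## 4. A new correlation inequality

Let $e_j$ denote the unit vector of cell $j$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $X$ be the steady-state occupancy vector, or the occupancy vector at a fixed time from a deterministic initial state. Then:*

*(a) $X$ is negatively associated.*

*(b) For every cell $j$ and every nondecreasing $G$,*

$$E[X_j\,G(X-e_j)]\le E[X_j]\,E[G(X)],$$

*where the integrand on the left is zero when $X_j=0$.*

*The fixed-time statements also hold when the rates and policies are deterministic, piecewise constant functions of time.*

Part (b) says that a call leaving cell $j$ finds the other calls stochastically fewer than an outside observer does.

The proof is given in Appendix B, and its idea is as follows. Take two copies of the network, and let each call belong to the first copy, to the second, or to both. If all calls are shared, the copies are identical. If none is shared, they evolve independently. We find a class of test functions that can only increase when a shared call is split into two private calls. The class is preserved by motion, by admission and by dropping, provided that shared calls have priority for the channels.

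**Corollary 1.** *Under Assumptions 1 and 2, $B_h^i\le\mathrm{Prob}[c_i=C_i]\le B_n^i$ for every cell. The number $S$ of calls in any set of cells satisfies $\mathrm{Var}[S]\le E[S]$.*

**Proof.** The first inequality is Theorem 1(a) for $H_i$ and $\mathbf 1\{c_i=C_i\}$. The second holds because $a_i(C_i)=0$. Summing Theorem 1(b), with $G=S$, over the cells of the set gives $E[S(S-1)]\le E[S]^2$. $\square$

## 5. Guarantees of the single-cell model

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix a cell whose actual handoff rate $h$ is positive, and omit its index.*

*(a) If the cell uses policy $a$, then*

$$B_h\le\hat B_h(a,h).$$

*(b) If the cell uses an LFG policy $a^x$, then there is $\theta>1$ such that, for every policy $a'$,*

$$\lambda B_n+\theta hB_h\le\lambda\hat B_n(a',h)+\theta h\hat B_h(a',h). \tag{6}$$

*If $x=C$, then (6) also holds with $\theta=1$.*

**Proof.** Let $N$ be the occupancy of the cell and $a$ its policy. Let $d$ be a nondecreasing function on $\{0,\dots,C\}$, and put $d(-1)=0$. The steady-state drift of $\sum_{k=0}^{N-1}d(k)$ is zero, so

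$$E\big[\lambda a(N)d(N)+H\,d(N)\mathbf 1\{N<C\}-\nu N d(N-1)\big]=0.$$

The variable $H$ is a nondecreasing function of the other cells. Hence $E[H\,d(N)]\le hE[d(N)]$ by Theorem 1(a), and we obtain

$$h\,d(C)B_h\le E\big[(\lambda a(N)+h)d(N)-\nu Nd(N-1)\big]. \tag{7}$$

In the single-cell model $H$ is constant, and (7) is an equality for every policy.

(a) Define $d$ recursively by

$$(\lambda a(n)+h)\,d(n)=1+\nu n\,d(n-1),\qquad 0\le n\le C.$$

Since $a$ is nonincreasing, induction shows that $d$ is positive and increasing. Applying (7) to both models gives $h\,d(C)B_h\le1=h\,d(C)\hat B_h(a,h)$.

(b) We use the average-cost optimality equation of trunk reservation (cf. [2,18]). For $g>0$, define $d$ by

$$\lambda\min\{1,d(n)\}+h\,d(n)=g+\nu n\,d(n-1),\qquad 0\le n\le C.$$

The left side is a strictly increasing function of $d(n)$ that maps $[0,\infty)$ onto itself. By induction, $d$ is positive and strictly increasing in $n$. Each $d(n)$ is continuous in $g$, tends to $0$ as $g\to0$, and tends to $\infty$ as $g\to\infty$.

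Choose an integer $T\in\{0,\dots,C-1\}$ with $T\le x\le T+1$. Choose $g$ so that $d(T)=1$, and put $\theta=d(C)>1$. For every policy $a'$ and every $n$,

$$\lambda(1-a'(n))+(\lambda a'(n)+h)d(n)-\nu n\,d(n-1)\ge g, \tag{8}$$

because $1-a'(n)+a'(n)d(n)\ge\min\{1,d(n)\}$. For $a'=a^x$, equality holds in (8). Indeed, $a^x(n)=1$ when $d(n)<1$, and $a^x(n)=0$ when $d(n)>1$.

Average this equality in the network and use (7). This gives $\lambda B_n+\theta hB_h\le g$. Averaging (8) in the single-cell model with policy $a'$ shows that the right side of (6) is at least $g$. If $x=C$, the same argument works with $T=C$, and then $\theta=1$. $\square$

**Remark.** The bound (a) cannot be lowered for any given $C,\lambda,\nu,a,h$. Give the cell completion rate $\nu$ and no outgoing handoffs. Feed it from a one-channel complete-sharing cell $0$ with $\mu_0=1$ and handoff rate $K>h$. Choose $\lambda_0$ so that $\lambda_0K/(\lambda_0+1+K)=h$. As $K\to\infty$, the balance equation of the state $(c_0,N)=(1,n)$ gives

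$$E[H\mathbf 1\{N=n\}]=h\,\mathrm{Prob}[N=n]+O(1/K).$$

Hence the law of $N$ tends to (2), and $B_h\to\hat B_h(a,h)$. The single-cell value is therefore the supremum of $B_h$ over all networks with these local data.

The algorithm of [3] aims at the threshold where the measured dropping probability equals $p_h$. The next corollary shows what this threshold achieves in a network.

**Corollary 2.** *In the setting of Theorem 2, suppose that an LFG cell has $B_h=p_h$. Then $B_n\le\hat B_n(a',h)$ for every policy $a'$ with $\hat B_h(a',h)\le p_h$.*

**Proof.** This follows at once from (6). $\square$

For a complete-sharing cell, (6) with $\theta=1$ can be written, by (1) and (3), as

$$s_i\ge\hat s_i(a^{C_i},h_i). \tag{9}$$

This is an equality when $h_i=0$, since then $H_i=0$ almost surely. We now use (9) to obtain guarantees that require no measurement of $h_i$.

**Corollary 3.** *Suppose that Assumption 1 holds and all cells use complete sharing. Then every solution of (4) for these policies satisfies $m_i^*\le m_i$ for all $i$.*

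**Proof.** By (9), $m_i\ge\hat m_i(a^{C_i},h_i)$. For $u=m^*-m$, inequality (5) gives $\nu_iu_i\le(h_i^*-h_i)^+\le\sum_j\gamma_{ji}u_j^+$. Property 2 completes the proof. $\square$

To treat general designs, let $s(x)$ be the net admission rates of the network under the LFG thresholds $x\in\prod_i[0,C_i]$. For $y\in\mathbb R^V$, define

$$\Psi_y(x)_i=\Pi_i\big[x_i+y_i-s_i(x)/\lambda_i\big],$$

where $\Pi_i$ is the projection onto $[0,C_i]$. Let $\|v\|=\sum_i\lambda_i|v_i|$.

**Lemma 1.** *$\|\Psi_y(x)-\Psi_y(x')\|\le(1-\kappa)\|x-x'\|$. Hence $\Psi_y$ has a unique fixed point $x[y]$.*

**Proof.** The argument is of the type used by Crandall and Tartar [19]. Raise $x_i$ by $\delta$ and consider the map before projection. By Property 3, none of its coordinates decreases, and their $\lambda$-weighted sum increases by at most $(1-\kappa)\lambda_i\delta$. Projection does not increase distances. The general case follows by changing one coordinate at a time. $\square$

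**Theorem 3.** *Suppose that Assumption 1 holds. Consider any flow-balance design with $s_i^*\ge0$ for all $i$, and put $y_i=s_i^*/\lambda_i$. Under the LFG thresholds $x[y]$, every cell of the network satisfies*

$$m_i=m_i^*,\qquad h_i=h_i^*,\qquad B_h^i\le\hat B_h^i(a_i^*,h_i^*).$$

**Proof.** At the fixed point, each cell is in one of three cases:

- $s_i=s_i^*$;
- $x_i=0$ and $s_i>s_i^*$;
- $x_i=C_i$ and $s_i<s_i^*$.

The second case is impossible, because $x_i=0$ implies $s_i\le0\le s_i^*$. Thus $s\le s^*$. For $u=m-m^*$, Eq. (1) gives $\nu_iu_i-\sum_j\gamma_{ji}u_j=s_i-s_i^*\le0$. By Property 2, $m\le m^*$, and hence $h\le h^*$.

If $x_i=C_i$, then (9), (3) and Property 1 give

$$s_i\ge\hat s_i(a^{C_i},h_i)\ge\hat s_i(a^{C_i},h_i^*)\ge\hat s_i(a_i^*,h_i^*)=s_i^*.$$

So the third case is also impossible, and $s=s^*$. Property 2 applied to $-u$ now gives $m=m^*$ and $h=h^*$.

The last claim is trivial if $h_i=0$. Otherwise, the equation $s_i=s_i^*$ reads

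$$\lambda_iB_n^i+h_iB_h^i=\lambda_i\hat B_n^i(a_i^*,h_i)+h_i\hat B_h^i(a_i^*,h_i).$$

Subtract it from (6) with $a'=a_i^*$, and divide by $(\theta-1)h_i$. $\square$

Each cell thus loses calls at exactly the predicted total rate. Any difference from the prediction consists of calls that are blocked instead of dropped.

## 6. An adaptive call admission algorithm

A base station can measure its own net admission rate, so the iteration of Lemma 1 can be run autonomously. Time is divided into common epochs, and epoch $k$ has length $k^2$. The algorithm of cell $i$ is shown in Fig. 1.

```
set x to any number in [0, C]
for k = 1, 2, ... do
    use the LFG policy with parameter x during epoch k, and count
        O = new calls offered
        A = new calls accepted
        D = incoming handoff calls dropped
    obtain the target y(k)
    x <- x + y(k) - (A - D) / max(1, O)
    project x onto [0, C]
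end for
```

Fig. 1. Adaptive LFG algorithm of one base station.

Call the network *homogeneous* if $C_i=C$, $\lambda_i=\lambda$, $\mu_i=\mu$ and $\sum_j\gamma_{ij}=\sum_j\gamma_{ji}=\gamma>0$ for all $i$. No symmetry of the topology is required. In such a network a cell can compute its own target, as follows.

Fix $p_h\in(0,1)$. By (5), the map $m\mapsto\hat m(a^x,\gamma m)$ is a contraction with constant $\gamma/(\mu+\gamma)$. Its fixed point $M(x)$ is continuous in $(x,\lambda,\mu,\gamma)$, nondecreasing in $x$, zero at $x=0$, and positive for $x>0$. By Property 1, the continuous function $\hat B_h(a^x,\gamma M(x))$ increases strictly from $0$ as $x$ increases. Let $x^\circ$ be the largest $x\in[0,C]$ at which it is at most $p_h$. This is the optimal LFG parameter of [2] at the self-consistent handoff rate. By strict monotonicity, $x^\circ$ and

$$Y(\lambda,\mu,\gamma)=\mu M(x^\circ)/\lambda$$

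are positive continuous functions of the three rates.

At the end $t$ of epoch $k$, let $L_i=\int_0^tc_i(u)\,du$. From its own cumulative counts, cell $i$ forms

$$\tilde\lambda=\frac{1+\text{new calls offered}}{1+t},\qquad
\tilde\mu=\frac{1+\text{completions}}{1+L_i},\qquad
\tilde\gamma=\frac{1+\text{outgoing handoff attempts}}{1+L_i},$$

and uses the target

$$y_i(k)=Y(\tilde\lambda,\tilde\mu,\tilde\gamma). \tag{10}$$

**Theorem 4.** *Suppose that the traffic satisfies Assumption 1 with constant rates and that every cell runs the algorithm of Fig. 1. The following hold with probability 1.*

*(a) Let $y_i(k)=s_i^*/\lambda_i$ for a flow-balance design with $s^*\ge0$. Then the thresholds converge. The long-run mean occupancy of cell $i$ is $m_i^*$. If $h_i^*>0$, its long-run fraction of dropped handoffs is at most $\hat B_h^i(a_i^*,h_i^*)$.*

*(b) Let the network be homogeneous and let the targets be given by (10). Then the thresholds converge. In every cell, the long-run mean occupancy is $M(x^\circ)$ and the long-run fraction of dropped handoffs is at most $p_h$.*

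**Proof.** The transition rates are bounded uniformly in $x$. The probability that the network is empty after one time unit is bounded below, uniformly in $x$ and in the initial state. Hence the chain mixes exponentially fast, uniformly in $x$.

Consider the time average of an occupancy over epoch $k$, or a count of events in that epoch divided by $k^2$. A count is the integral of a bounded function of the state plus a martingale of variance $O(k^2)$. Therefore, given the past, each of these averages differs from its steady-state value at $x(k)$ by a quantity of mean square $O(k^{-2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, these differences tend to zero almost surely.

On the event that $y(k)$ tends to some limit $y$, Lemma 1 now gives

$$\|x(k+1)-x[y]\|\le(1-\kappa)\|x(k)-x[y]\|+o(1).$$

So $x(k)\to x[y]$. The steady state is continuous in $x$, and the length of an epoch is negligible compared with the elapsed time. Hence the long-run averages are the steady-state values at $x[y]$. Part (a) follows from Theorem 3.

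For (b), we first show that the estimates are consistent. We have $\tilde\lambda\to\lambda$. The completions and outgoing handoff attempts of cell $i$ have compensators $\mu L_i$ and $\gamma L_i$. If $L_i\to\infty$, the strong law for counting processes gives $\tilde\mu\to\mu$ and $\tilde\gamma\to\gamma$. If $L_i$ stays bounded, both counts stay finite, and both estimates still have positive finite limits. In either case $y(k)$ tends to a vector $y$ with positive coordinates.

It follows that $x(k)\to x[y]$. No coordinate of $x[y]$ is zero, since $x_i=0$ would give $s_i\le0<\lambda_iy_i$. Thus every cell has positive long-run occupancy, so $L_i\to\infty$ and $y_i=Y(\lambda,\mu,\gamma)$.

Finally, $a_i^*=a^{x^\circ}$ and $m_i^*=M(x^\circ)$ form a flow-balance design with $s_i^*=\mu M(x^\circ)=\lambda y_i>0$. Theorem 3 completes the proof. $\square$

## 7. Numerical examples

Consider two identical cells with $\lambda_i=\mu_i=\gamma_{12}=\gamma_{21}=1$.

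In case 1, $C=x=1$. The total number of calls is $0,1,2$ with probabilities $2/7,4/7,1/7$.

In case 2, $C=2$ and $x=1$, so there is one guard channel. The unordered occupancy pairs $00,01,11,02,12$ have probabilities proportional to $13,26,9,4,1$.

Table 1. Exact network values and single-cell values at the same handoff rate.

| Case | $h$ | $B_h$ | $\hat B_h$ | $B_n$ | $\hat B_n$ |
|---|---|---|---|---|---|
| 1 | 3/7 | 1/3 ≈ 0.3333 | 0.4167 | 3/7 ≈ 0.4286 | 0.4167 |
| 2 | 55/106 | 1/55 ≈ 0.0182 | 0.0530 | 25/53 ≈ 0.4717 | 0.4618 |

In both cases $B_n>\hat B_n$. Thus Theorem 2(a) has no counterpart for the blocking probability alone, and a joint statement such as (6) is needed.

In case 1, Eq. (4) predicts a carried traffic and a dropping probability both equal to $\sqrt2-1\approx0.4142$. The thresholds of Theorem 3 are $x_i\approx0.9319$. They carry exactly the predicted traffic, with $B_h\approx0.3178$.

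## 8. Conclusions

We proved that the occupancies of a Markovian cellular network with nonincreasing local admission policies are negatively associated. As a result, Poisson handoff traffic is the least favorable traffic that such a network can offer a cell at a given rate, as far as dropping is concerned. Flow-balance designs with nonnegative net admission rates can be realized, and in homogeneous networks they can be learned without messages or prior traffic information.

The proofs use the fact that the calls in a cell are interchangeable. They do not cover general holding times or several call classes. The benchmark of Theorem 4 is the single-cell design, and we do not claim optimality among all network-wide policies.

## Appendix A

**Proof (Property 1).** Let $h>0$. Raising the birth rate at level $k$ multiplies the weights of all states $n>k$ in (2) by a common factor greater than one. This increases the law stochastically and increases $\hat P_C$ strictly. The weak inequalities extend to $h=0$ by continuity. If $a$ is nonincreasing, then $\hat B_n$ is also nondecreasing in $h$. Eq. (3) gives the remaining claims. $\square$

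**Proof (Property 2).** The right side of the hypothesis is nonnegative, so $\nu_iu_i^+\le\sum_j\gamma_{ji}u_j^+$. Summing over $i$ gives $\sum_i\mu_iu_i^+\le0$. $\square$

**Proof (Property 3).** It suffices to take $T\le x_i<x_i+\delta\le T+1$ for an integer $T$, since larger changes are sums of such changes.

We couple the original chain $c$ and the new chain $c'$, both started empty. For each cell $j$ and each $1\le k\le C_j$, take Poisson clocks of rates $\mu_j$ and $\gamma_{jl}$, $l\in V$. A ring causes the corresponding completion or handoff attempt in each chain that has at least $k$ calls in cell $j$. New calls are common to both chains. Each carries a uniform mark, and is accepted if the mark is below the acceptance probability.

At each event a coordinate moves by at most one, and never in opposite directions in the two chains. Suppose that $c\le c'$ and $c_j=c_j'$. Then departures from $j$ are simultaneous, and every entry into $j$ in $c$ also occurs in $c'$. Hence $c\le c'$ at all times, and the steady states are stochastically ordered. We have

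$$s_j=E\big[\lambda_ja_j(c_j)-H_j\mathbf 1\{c_j=C_j\}\big],$$

and the integrand is nonincreasing in $c$. Only $a_i$ changes, and it rises by at most $\delta$. This proves the first two claims.

For the third, consider the following event in the time interval $[t-1,t]$.

- No handoff clock into or out of cell $i$ rings.
- In the first half, no new call arrives at $i$, and its completion clock with $k=1$ rings at least $C_i$ times.
- In the second half, no completion clock of $i$ rings, exactly $T+1$ new calls arrive at $i$, and the last has its mark in $(x_i-T,\,x_i-T+\delta)$.

This event has probability at least $\kappa_i\delta$, where $\kappa_i>0$ does not depend on the thresholds. On it, $c_i(t)=T$ and $c_i'(t)=T+1$. Letting $t\to\infty$ gives $m_i'-m_i\ge\kappa_i\delta$. Since $m'\ge m$, Eq. (1) shows that $\sum_js_j$ increases by at least $\mu_i\kappa_i\delta$. Take $\kappa=\min\{1,\min_i\mu_i\kappa_i/\lambda_i\}$. $\square$

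## Appendix B

This appendix proves Theorem 1. We begin with some notation and two lemmas.

Let $\mathbb N=\{0,1,\dots\}$. A *colored configuration* is a triple $z=(w,r,b)\in(\mathbb N^V)^3$, which counts white, red and blue calls. White calls are shared: the first copy of the network is $w+r$ and the second is $w+b$. Let $\mathsf W_i,\mathsf R_i,\mathsf B_i$ denote one call of the respective color in cell $i$.

Let $\mathcal K$ be the set of real functions $U$ of a colored configuration such that, for all $z,i,j$,

$$U(z+\mathsf W_i)+U(z)\le U(z+\mathsf R_i)+U(z+\mathsf B_i), \tag{B.1}$$

$$U(z+\mathsf R_i)+U(z+\mathsf B_j)\le U(z+\mathsf R_i+\mathsf B_j)+U(z). \tag{B.2}$$

The set $\mathcal K$ is a convex cone. Combining the two inequalities with $j=i$ gives the *splitting inequality*

$$U(z+\mathsf W_i)\le U(z+\mathsf R_i+\mathsf B_i). \tag{B.3}$$

Summing instances of (B.2) shows that, for $r\le r'$ and $b\le b'$,

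$$U(w,r',b)+U(w,r,b')\le U(w,r',b')+U(w,r,b).$$

Consequently, (B.2) is preserved when $U$ is composed with a map of the form

$$(w,r,b)\mapsto\big(f_0(w),\,f_1(w,r),\,f_2(w,b)\big), \tag{B.4}$$

where $f_1$ is nondecreasing in $r$ and $f_2$ is nondecreasing in $b$.

Call a finitely supported random vector $X\in\mathbb N^V$ *smooth* if

$$E[U(X,0,0)]\le E[U(0,X,X')]\quad\text{for all }U\in\mathcal K, \tag{B.5}$$

where $X'$ is an independent copy of $X$. By repeated use of (B.3), every deterministic vector is smooth.

**Lemma 2.** *A smooth vector satisfies (a) and (b) of Theorem 1.*

**Proof.** Functions on the state space extend to $\mathbb N^V$ by truncating each coordinate at its capacity, so we may take $F$ and $G$ to be defined on $\mathbb N^V$. Write $\Delta_iF(n)=F(n+e_i)-F(n)$.

For (a), take $U(w,r,b)=F(w+r)G(w+b)$. The right side of (B.2) minus its left side is $\Delta_iF(w+r)\,\Delta_jG(w+b)\ge0$. The left side of (B.1) minus its right side is $\Delta_iF(w+r)\,\Delta_iG(w+b)$. This is zero, because $F$ and $G$ do not both depend on coordinate $i$. So $U\in\mathcal K$, and (B.5) is the required inequality.

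For (b), take

$$U(w,r,b)=r_jG(w+b)+w_jG(w+b-e_j),$$

where the last term is zero if $w_j=0$. Then

$$U(z+\mathsf W_i)-U(z+\mathsf B_i)=\mathbf 1\{i=j\}\,G(w+b)=U(z+\mathsf R_i)-U(z).$$

Thus (B.1) holds with equality. The middle expression is nondecreasing in $b$, which gives (B.2). Again (B.5) is the required inequality. $\square$

**Lemma 3.** *Each of the following operations $n\mapsto\tilde n$, performed with fresh randomness, preserves smoothness.*

*(i) Motion: each call independently moves to a random cell or disappears, with a law that depends only on its present cell.*

*(ii) Truncation: $n_i$ is replaced by $\min\{n_i,C\}$, for a given cell $i$ and integer $C\ge1$.*

*(iii) Admission: with probability $\varepsilon$, $n$ is replaced by $n+e_i\mathbf 1\{n_i<T\}$, for given $i$, $T$ and $\varepsilon$.*

**Proof.** For each operation and each $U\in\mathcal K$, we construct $\tilde U\in\mathcal K$ such that

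$$E[U(\tilde n,0,0)]\le\tilde U(n,0,0),\qquad \tilde U(0,n,n')=E[U(0,\tilde n,\tilde n')], \tag{B.6}$$

where the operation acts independently on $n$ and $n'$. Inequality (B.5) for $X$ and $\tilde U$ then gives (B.5) for $\tilde X$ and $U$.

*(i) Motion.* Let $\tilde U(z)$ be the expected value of $U$ after all calls of $z$ move independently and keep their colors. Then (B.6) holds with equalities.

To verify (B.1), use the same motion of the calls of $z$ in all four terms. Give the additional call the same destination, whatever its color. Conditionally on these choices, the inequality is (B.1) for $U$ at that destination, or an identity if the call disappears.

To verify (B.2), give the additional red and blue calls independent destinations, and condition in the same way.

*(ii) Truncation.* Give priority to the white calls. That is, let $\tau$ act only on cell $i$, by

$$(w_i,r_i,b_i)\mapsto\big(\min\{w_i,C\},\ \min\{r_i,(C-w_i)^+\},\ \min\{b_i,(C-w_i)^+\}\big),$$

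and put $\tilde U=U\circ\tau$. Then (B.6) holds with equalities. The map $\tau$ has the form (B.4), so $\tilde U$ satisfies (B.2).

Adding a call in another cell commutes with $\tau$, so (B.1) needs to be checked only at cell $i$. If $w_i\ge C$, its four terms are equal. Let $w_i<C$ and $v=\tau(z)$. Say that red is *full* if $w_i+r_i\ge C$, and similarly for blue. A full color has $C-w_i\ge1$ calls in cell $i$ of $v$. Omitting the subscript $i$, the images are as follows.

| Full colors | $\tau(z+\mathsf W)$ | $\tau(z+\mathsf R)$ | $\tau(z+\mathsf B)$ |
|---|---|---|---|
| neither | $v+\mathsf W$ | $v+\mathsf R$ | $v+\mathsf B$ |
| red only | $v-\mathsf R+\mathsf W$ | $v$ | $v+\mathsf B$ |
| blue only | $v-\mathsf B+\mathsf W$ | $v+\mathsf R$ | $v$ |
| both | $v-\mathsf R-\mathsf B+\mathsf W$ | $v$ | $v$ |

In the first row, (B.1) for $\tilde U$ is (B.1) for $U$ at $v$. In the other rows, it is the splitting inequality (B.3) for $U$ at $v-\mathsf R$, $v-\mathsf B$ and $v-\mathsf R-\mathsf B$, respectively.

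*(iii) Admission.* Define the red and blue admission maps

$$\alpha(z)=z+\mathsf R_i\mathbf 1\{w_i+r_i<T\},\qquad \beta(z)=z+\mathsf B_i\mathbf 1\{w_i+b_i<T\}.$$

We first show that $U\circ\alpha\in\mathcal K$. The map $\alpha$ has the form (B.4), which gives (B.2). In (B.1), $\alpha$ adds the same vector to all four arguments, unless the additional call is in cell $i$ and $w_i+r_i=T-1$. In that case, (B.1) for $U\circ\alpha$ reads

$$U(z+\mathsf W_i)+U(z+\mathsf R_i)\le U(z+\mathsf R_i)+U(z+\mathsf R_i+\mathsf B_i),$$

which is (B.3). By symmetry, composition with $\beta$ also preserves $\mathcal K$. Therefore

$$\tilde U=(1-\varepsilon)^2U+\varepsilon(1-\varepsilon)(U\circ\alpha+U\circ\beta)+\varepsilon^2\,U\circ\alpha\circ\beta$$

belongs to $\mathcal K$. It satisfies the equality in (B.6).

For the inequality in (B.6), let $z=(n,0,0)$. If $n_i\ge T$, both sides equal $U(z)$. If $n_i<T$, then

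$$\begin{aligned}
\tilde U(z)={}&U(z)+\varepsilon\big[U(z+\mathsf R_i)+U(z+\mathsf B_i)-2U(z)\big]\\
&+\varepsilon^2\big[U(z+\mathsf R_i+\mathsf B_i)-U(z+\mathsf R_i)-U(z+\mathsf B_i)+U(z)\big]\\
\ge{}&U(z)+\varepsilon\big[U(z+\mathsf W_i)-U(z)\big]=E[U(\tilde n,0,0)],
\end{aligned}$$

by (B.1) and (B.2). $\square$

**Proof of Theorem 1.** By Assumption 2, the numbers $q_{iT}=a_i(T-1)-a_i(T)$, $1\le T\le C_i$, are nonnegative. Since $a_i(C_i)=0$,

$$a_i(n)=\sum_{T=1}^{C_i}q_{iT}\mathbf 1\{n<T\}.$$

For small $\delta>0$, define one step of a discrete-time chain as follows.

1. For each pair $(i,T)$, in a fixed order, apply operation (iii) with $\varepsilon=\delta\lambda_iq_{iT}$.
2. Apply operation (i), in which a call in cell $i$ moves to $j$ with probability $\delta\gamma_{ij}$, disappears with probability $\delta\mu_i$, and otherwise stays.
3. Apply operation (ii) to each cell $i$ with $C=C_i$.

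This step maps the finite state space $\prod_i\{0,\dots,C_i\}$ into itself. A single move into a full cell, followed by truncation, has the same effect on the occupancies as a dropped handoff. Hence the transition matrix of the step is $K_\delta=I+\delta Q+O(\delta^2)$, where $Q$ is the generator of $c(t)$. It follows that $(K_{t/k})^k\to e^{tQ}$ as $k\to\infty$.

By Lemma 3, each step preserves smoothness. On a fixed finite state space, (B.5) passes to limits of laws. So $e^{tQ}$ preserves smoothness, and $c(t)$ is smooth when $c(0)$ is deterministic. For piecewise constant rates and policies, we apply this on each interval in turn. For constant rates and policies, letting $t\to\infty$ shows that the steady state is smooth. Lemma 2 completes the proof. $\square$
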